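# Optimal Simulation of Exact-Arithmetic Algorithms under Noisy Primitive Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy primitives model, each test made by an algorithm errs independently with probability at most $p<1/2$. Repeating every test costs a factor of $\log n$, and this factor has so far been avoided one problem at a time. We give a general simulation for the real RAM in which $+,-,\times,\div$ are exact and take unit time, while every sign test is noisy. Any algorithm that takes $t\le n^{O(1)}$ steps can be simulated, with high probability, in $O(t\log^* n)+\log^{O(1)}n$ steps. No general simulation on this machine does better: a tree search that takes $O(T)$ steps without noise needs $\Omega(T\log^*T)$ steps with noise.

If the tests come in large batches, as in efficient parallel algorithms, the overhead is constant. This recovers the noise-free running times for segment and line arrangements, convex hulls and linear programming in fixed dimension, and polygon triangulation.

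Each of our tests combines up to $\log n$ ordinary predicates, so these bounds do not apply to the restricted model in which a test reads only $O(1)$ input points. If a test may combine $k$ predicates, we show that the best general overhead is $\Theta(\log^*n+(\log n)/k)$.

## 1 Introduction

A geometric algorithm computes numbers, such as determinants, and branches on their signs. In the noisy primitives model these branches are unreliable. The *trivial repetition strategy* takes a majority of $O(\log n)$ copies of each test. It applies to every polynomial-time algorithm, but it multiplies the running time by $\log n$.

Recent work avoids this factor for particular problems by exploiting their geometry. In this paper we ask what noise costs for an arbitrary algorithm, and we determine the answer up to a constant factor.

**Related Prior Work.** Feige, Raghavan, Peleg, and Upfal [6] showed that $O(n\log n)$ noisy comparisons suffice to sort with high probability (w.h.p.). They also showed that $\Omega(n\log n)$ are needed even to find a maximum.

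Eppstein, Goodrich, and Sridhar [5] brought the model to geometry. Their path-guided pushdown random walks need a problem-specific oracle that recognizes a wrong search path with $O(1)$ tests. They obtain expected time $O(n\log n)$ for Delaunay triangulations and 3D hulls. Their bounds of $O((n+K)\log n)$ for segments with $K$ crossings and $O(\log^2n)$ per dynamic hull update retain an extra logarithm. They also prove lower bounds for primitives on $O(1)$ input objects, including $\Omega(n^2\log n)$ for line arrangements.

Goodrich and Sridhar [10] use failure sweeping to compute 2D and 3D hulls in $O(\log n)$ span and $O(n\log n)$ work, again with problem-specific verification. They treat manipulations of an object's equations, such as projection, as free of noise. That convention is our starting point.

Several of our ingredients are known. The sign of a product is a parity of signs, a fact used in noise-free algebraic decision trees by Ting and Yao [16] and by Grigoriev [11]. Checking a transcript and rewinding it is the basis of interactive coding [14], and related backtracking walks appear in [5, 6, 17]. Such methods bound the number of noisy queries. Here we must also pay for computing the checks, and this turns out to be the bottleneck.

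**Our Results.** We assume exact arithmetic and noisy sign tests, and prove the following.

- An algorithm whose tests come in batches of average size $\Omega(\log n)$ can be simulated with constant overhead (Theorem 5). If no tested value is zero, a CREW or CRCW PRAM algorithm with span $S$ and work $W$ can be simulated with span $O(S\log\log n)$ and work $O(W+S\log n)$, given precomputed tables (Theorem 6).
- Every polynomial-time algorithm can be simulated with overhead $O(\log^*n+(\log n)/k)$, using tests that combine at most $k$ of its predicates (Theorem 8). For $k=\log n$, a randomized version has constant overhead in the number of tests. The sequential simulations also have an additive polylogarithmic cost.
- Both terms of this overhead are necessary for a general simulation (Theorems 12 and 13).

The $\log^*$ lower bound is our main technical contribution. It holds for every algorithm on this machine, whatever it computes with the four operations. It concerns a search in a large stored tree and implies no lower bound for the particular problems below.

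| Problem | Earlier bound, by [5] or repetition | With our wider tests |
|---|---|---|
| Arrangement of $n$ segments, $K$ crossings [2] | $O((n+K)\log n)$ | $O(n\log n+K)$ |
| Arrangement of $n$ lines [7] | $O(n^2\log n)$ | $O(n^2)$ |
| Convex hull, fixed $d\ge4$ [1] | $O(n^{\lfloor d/2\rfloor}\log n)$ | $O(n^{\lfloor d/2\rfloor})$ |
| Convex hull of size $h$, $d\le3$ [1] | $O(n\log n)$ | $O(n\log h)$ |
| Linear programming, fixed $d$ [9] | $O(n\log n)$ | $O(n)$ |
| Triangulating a simple polygon [8] | $O(n\log n)$ | $O(n)$ |
| Hopcroft's problem [4] | $O(n^{4/3}\log n)$ | $O(n^{4/3}\log^*n)$ |
| Dynamic 2D hull, $n$ online updates [3] | $O(n\log^2n)$ | $O(n\log n\log^*n)$ |

The first column cites the noise-free algorithm that we simulate, and we inherit its input assumptions. The first six are parallel algorithms with polylogarithmic span, so Theorem 5 applies. The last two use Theorem 8. Our tests involve $O(\log n)$ predicates, which is why these bounds do not contradict the lower bounds of [5, 6].

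## 2 Preliminaries

**The Noisy Real RAM.** The machine has integer words of $\Omega(\log n)$ bits and real cells. Addressing, word operations, and branching on words are reliable. The operations $+,-,\times,\div$ on reals are exact and take unit time, and division by zero returns zero. There is no floor or square root.

Real data can influence the control flow or a word only through a *test* "is $v>0$?". Each test errs independently with probability at most a known constant $p<1/2$. Comparisons, orientation tests, and in-circle tests all have this form. The PRAM is defined in the same way.

Logarithms are base 2, and $\log^*n$ is the number of times the logarithm must be applied to bring $n$ down to at most 1. Hidden constants depend on $p$ and on the exponent $c\ge1$ in the failure probability $n^{-c}$. By taking a majority, we can read one test with error $\eta$ using $O(\log(2/\eta))$ repetitions.

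A simulation has *width* $k$ if each value it tests is a polynomial in at most $k$ values that the simulated algorithm submitted for testing. The trivial repetition strategy has width 1.

**Linear-Time Codes.** We use the following result of Spielman.

**Lemma 1** ([15]). *There are constants $a\ge1$ and $0<\gamma<1/2$ such that, for every $m$, there is an $\mathbb F_2$-linear code $E:\{0,1\}^m\to\{0,1\}^N$ with $m\le N\le am$ and the following properties. It is computed by a circuit of $O(m)$ two-input XOR gates and depth $O(\log m)$. A message can be recovered in $O(m)$ time from any word within Hamming distance $\gamma N$ of its codeword. The encoder and decoder can be constructed in $m^{O(1)}$ time.*

In particular, every nonzero codeword has more than $\gamma N$ ones. We only need $m\le\log n$, so we construct all the codes in advance in $\log^{O(1)}n$ time.

## 3 Reading Many Signs with Noisy Primitives

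Let $v_1,\dots,v_m$ be nonzero reals. Feed them to the circuit of Lemma 1, replacing each XOR by a multiplication and any constant 0 by the number 1. We call the outputs $y_1,\dots,y_N$ the *product encoding*.

A product of two nonzero numbers is negative exactly when one factor is negative and the other is positive. Hence
$$([y_1<0],\dots,[y_N<0])=E([v_1<0],\dots,[v_m<0]).$$
We have encoded the signs without reading any of them.

**Lemma 2.** *For $\lambda\ge1$, the signs of $m$ nonzero reals can be found in $O(m+\lambda)$ time with error probability at most $2^{-\lambda}$.*

*Proof.* Compute the product encoding and read each $y_j$ with error $\eta=2^{-(1+\lambda/N)/\gamma}$. This takes $O(1+\lambda/N)$ repetitions per output. The probability that more than $\gamma N$ readings are wrong is at most $2^N\eta^{\gamma N}=2^{-\lambda}$. Otherwise the decoder recovers all the signs. ∎

A zero value would destroy the encoding, so in general we locate the zeros first.

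**Lemma 3.** *Lemma 2 holds for arbitrary reals, with signs in $\{-1,0,1\}$.*

*Proof.* See Appendix A. ∎

Checking claimed signs needs fewer tests than finding them.

**Lemma 4.** *Given $m$ reals and a claimed sign for each, we can decide whether all the claims are true in $O(m+\lambda)$ time with error probability at most $2^{-\lambda}$. With random bits, this needs only $O(\lambda)$ tests.*

*Proof.* See Appendix A. ∎

All three procedures test only polynomials in the $m$ given values.

## 4 Simulating Batched and Parallel Algorithms

A *batch* is a set of tests whose values are all computed before any of their answers is used. Running a parallel algorithm of span $S$ and work $W$ one step at a time gives a sequential algorithm with time $O(W)$ and $O(S)$ batches.

**Theorem 5.** *An algorithm that takes $t\le n^c$ steps and makes its tests in $R$ batches can be simulated on the noisy real RAM in $O(t+R\log n)+\log^{O(1)}n$ time, with failure probability at most $n^{-c}$ and width at most $\log n$.*

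*Proof.* Split each batch into groups of $\lfloor\log n\rfloor$ values and at most one smaller group. Apply Lemma 3 to each group with $\lambda=2c\log n$. There are $O(t/\log n+R)$ groups, and each takes $O(\log n)$ time. There are also at most $n^c$ groups, so a union bound gives the failure probability. ∎

For the parallel version we assume, as usual in work-span analysis, that the operations of each step are indexed consecutively.

**Theorem 6.** *Consider a CREW or CRCW PRAM algorithm with span $S$ and work $W\le n^c$ that never tests a zero value. Given tables of size $O(\sqrt n)$ that depend only on $n$, it can be simulated on the noisy PRAM of the same type with span $O(S\log\log n)$, work $O(W+S\log n)$, width at most $\log n$, and failure probability at most $n^{-c}$.*

*Proof.* Let $m=\lfloor(\log n)/(2a)\rfloor$, so that $N\le\frac12\log n$. The tables hold the encoding circuit and the decoding of every $N$-bit word.

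Split the operations of each step into groups of $m$, using the value 1 for padding and for operations that are not tests. Each group follows Lemma 2 with $\lambda=2c\log n$. Encoding takes $O(m)$ work and $O(\log m)$ span. Since $\lambda=O(N)$, each output is tested $O(1)$ times. A binary tree packs the readings into a word, one table lookup decodes it, and each operation extracts its bit.

A step with $w$ operations thus takes $O(w+\log n)$ work and $O(\log\log n)$ span. A union bound over at most $n^c$ groups completes the proof. ∎

## 5 Simulating Arbitrary Sequential Algorithms

**Outline of Our Algorithm.** In general, the next value to be tested depends on the previous answer, so there are no batches. We create them by running ahead on tentative answers and then checking those answers together. Checking a block of $b$ steps takes $O(b)$ time. It makes the block reliable enough to be used inside a block that is nearly exponentially longer. Hence $O(\log^*n)$ levels of blocks suffice.

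**Tentative Execution.** For each simulated step we log the $O(1)$ cells it overwrites and their old contents. For a test we also log the tested value and a claimed sign in $\{-1,0,1\}$, which determines the branch taken. Undoing $b$ steps removes their entries and takes $O(b)$ time.

After a halt or an illegal instruction, the simulated machine takes idle steps. If it is randomized, we keep its random words on a tape that is never undone, and we condition on that tape. A block of steps is *correct* if all its claims are true. This definition makes sense from any starting state, even one reached by mistake.

**The Hierarchy.** Let $k\le\log n$ be a power of two with $k\ge2^{13}$, and let $L=\Theta(\log n)$ with a sufficiently large constant. We define block lengths $b_j$ and confidence parameters $\lambda_j$ from the top down. Set $b_\ell=k$ and $\lambda_\ell=L$. As long as $b_{j+1}\ge2^{13}$, set
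$$\lambda_j=4\log b_{j+1},\qquad b_j=\text{the least power of two that is at least }\lambda_j^2 .$$
Then $2^{12}\le b_j\le b_{j+1}/2$. We index the levels so that the process ends at $b_0=2^{12}$. Since $b_j\le32\log^2b_{j+1}$, we have $\ell=O(\log^*k)$.

The procedure $\mathrm{Run}_0$ executes $b_0$ steps. It finds each sign by testing $v$ and $-v$, with a constant number of repetitions chosen so that the block is incorrect with probability at most $2^{-\lambda_0}$.

For $j\ge1$, a *level-$j$ attempt* calls $\mathrm{Run}_{j-1}$ a total of $b_j/b_{j-1}$ times. It then applies Lemma 4, with error $2^{-\lambda_j-1}$, to the claims in the resulting $b_j$ log entries. If the check rejects, the attempt is undone. The procedure $\mathrm{Run}_j$ makes level-$j$ attempts until one is accepted.

**Lemma 7.** *For $0\le j<\ell$ and any starting state, $\mathrm{Run}_j$ returns an incorrect block with probability at most $2^{-\lambda_j}$ and takes expected time $O((j+1)b_j)$. With randomized checks, it makes $O(b_j)$ tests in expectation. For $1\le j\le\ell$, a level-$j$ attempt is rejected with probability at most $1/b_j$.*

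*Proof.* We use induction, the case $j=0$ being immediate. All bounds hold conditioned on the past.

The block produced in a level-$j$ attempt is incorrect with probability at most $b_j2^{-\lambda_{j-1}}=b_j^{-3}$. The check errs with probability at most $b_j^{-4}$, because $\lambda_j\ge4\log b_j$. So the attempt is rejected with probability at most $1/b_j$, and the expected number of attempts is at most $(1-1/b_j)^{-1}\le2$. Each attempt accepts an incorrect block with probability at most $2^{-\lambda_j-1}$. This proves the error bound.

Let $\tau_jb_j$ and $\kappa_jb_j$ be the worst-case expected time and number of tests of $\mathrm{Run}_j$. For $j<\ell$ we have $\lambda_j\le\sqrt{b_j}$, so Lemma 4 gives
$$\tau_j\le\frac{\tau_{j-1}+O(1)}{1-1/b_j},\qquad \kappa_j\le\frac{\kappa_{j-1}+O(b_j^{-1/2})}{1-1/b_j}.$$
The lengths $b_j$ at least double at each level. Hence $\prod_j(1-1/b_j)^{-1}$ and $\sum_jb_j^{-1/2}$ are bounded, which gives $\tau_j=O(j+1)$ and $\kappa_j=O(1)$. ∎

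**Theorem 8.** *Let $1\le k\le\log n$. Every real-RAM algorithm has a simulation of width at most $k$ on the noisy real RAM with the following guarantee. If the algorithm halts after $t\le n^c$ steps, then with probability at least $1-n^{-c}$ the simulation returns the same output within*
$$O\!\left(t\left(\log^*n+\frac{\log n}{k}\right)\right)+\log^{O(1)}n$$
*steps. It needs neither random bits of its own nor knowledge of $t$. With random bits, only $O(t(\log n)/k+\log^2n)$ of these steps are tests.*

*Proof.* For $k<2^{13}$, use trivial repetition. Otherwise round $k$ down to a power of two. Make level-$\ell$ attempts, committing each accepted block, until a committed block halts.

By Lemma 7, an attempt has expected time $O(k\ell+L)$. With randomized checks, its expected number of tests is $O(k+L)=O(L)$. We abort and undo an attempt that exceeds eight times the time bound, or, in the randomized version, eight times the test bound. By Markov's inequality, each attempt is accepted with conditional probability at least $1-\frac18-\frac18-\frac1k\ge\frac12$.

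We need $B=\lceil t/k\rceil$ blocks. By Hoeffding's inequality, $8(B+L)$ attempts fail to supply them with probability at most $e^{-(B+L)}$. The probability that one of these attempts commits an incorrect block is at most $8(B+L)2^{-L}$. For our choice of $L$, the sum of these probabilities is at most $n^{-c}$.

Outside these two events, the committed blocks form the noise-free execution. The time is $O((B+L)(k\ell+L))$ plus the cost of constructing the codes. The randomized version makes $O((B+L)L)$ tests. ∎

For an online algorithm, pad each operation to a multiple of $k$ steps, so that its answer is committed before the next operation arrives. With $k=\Theta(\log n)$, this gives the last row of the table.

## 6 Matching Lower Bounds

In this section every test errs with probability exactly $p\in(0,1/2)$, and we write $q=p/(1-p)$.

In the *tree search problem*, each internal node $v$ of a complete binary tree of depth $T$ holds a nonzero real key $x_v$. The keys are stored in an array, and an address fits in a word. The *true path* starts at the root and goes left at negative keys and right at positive keys. The task is to report its leaf. Without noise this takes $O(T)$ steps.

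**Outline of Our Proof.** An efficient algorithm must usually be confident that it is on the true path. If a short period of its run passes on fewer values than the number of path keys it loaded, then some change to the signs of those keys is invisible to the tests that follow. Too many such periods destroy the algorithm's confidence. This forces $\Omega(T)$ reads at each of $\Omega(\log^*T)$ time scales. We add up the scales as in the information transfer method of Pătraşcu and Demaine [12].

**Runs and Hard Inputs.** Fix a randomized algorithm with bounded running time that is correct with probability at least $2/3$ on every input. We describe a run by its *events*. An event loads a key for the first time, introduces a constant, performs an arithmetic operation, or performs a test.

Each event other than a test creates a value, and each event *reads* at most two earlier values. Copies, including later accesses to a loaded key, refer to the original value. An instruction accounts for $O(1)$ events. Suppose that every run has at most $CT$ events, for an integer $C\ge1$. We will show that $C=\Omega(\log^*T)$.

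The *history* consists of the random choices and test answers so far. It determines the next event, and it determines each value as a rational function of the keys. There are finitely many histories, so only finitely many such functions occur.

Let $V$ be the set of internal nodes, and order monomials lexicographically. For a nonzero polynomial $f$, let $\nu(f)\in\mathbb Z^V$ be the exponent vector of its leading monomial. Extend this by $\nu(f/g)=\nu(f)-\nu(g)$.

Choose positive numbers $\xi_v$ so widely separated that, in each numerator and denominator that occurs, the leading term outweighs all other terms together. Our input is $x_v=(-1)^{\sigma_v}\xi_v$, with $\sigma$ uniform in $\{0,1\}^V$. Every nonzero function $f$ that occurs then satisfies
$$\operatorname{sign}f(x)=s_f\,(-1)^{\langle\nu(f),\sigma\rangle},$$
where $s_f\in\{-1,1\}$ does not depend on $\sigma$.

A test of $f$ is *sensitive* to $e\in\{0,1\}^V$ if $f\ne0$ and $\langle\nu(f),e\rangle$ is odd. Replacing $\sigma$ by $\sigma\oplus e$ changes the correct answers of exactly the sensitive tests. So if a history $H$ contains at most $z$ tests sensitive to $e$, then
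$$\Pr[H\mid\sigma\oplus e]\ge q^z\Pr[H\mid\sigma]\quad\text{for every }\sigma.\tag{1}$$

**Few Values Carry Few Signs.** The next lemma is a form of Abhyankar's inequality for valuations. It is in the spirit of Rabin's theorem that certifying $m$ independent signs takes $m$ tests [13].

**Lemma 9.** *Let $U\subseteq V$, and let $g_1,\dots,g_r$ be rational functions with $r<|U|$. Let $F$ be the field generated over $\mathbb R$ by the $g_i$ and the keys outside $U$. There is a nonzero $e\in\{0,1\}^V$, supported on $U$, to which no test of an element of $F$ is sensitive.*

*Proof.* The vectors $\nu(f)$ for nonzero $f\in F$, restricted to $U$, form a subgroup $\Gamma\subseteq\mathbb Z^U$. We claim that its rank is at most $r$.

Otherwise, take $f_0,\dots,f_r\in F$ whose restricted vectors are linearly independent. Together with the keys outside $U$, they form a family whose $\nu$-vectors are linearly independent. Distinct monomials in this family therefore have distinct $\nu$-vectors. A nontrivial linear combination of such monomials is nonzero, since after clearing denominators the largest leading term cannot cancel.

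The family is thus algebraically independent. But it has $|V\setminus U|+r+1$ members, while $F$ is generated by $|V\setminus U|+r$ elements. This contradiction proves the claim.

Hence $\Gamma$ has a basis of at most $r$ vectors. Requiring $e$ to be orthogonal to them modulo 2 gives at most $r$ homogeneous equations in $|U|>r$ unknowns. These have a nonzero solution. ∎

**Confident Loads.** Call the load of $x_u$ *confident* if, given the preceding history, $u$ lies on the true path with probability at least $1/(6C)$.

**Lemma 10.** *Some run loads at least $T/6$ keys of its true path confidently.*

*Proof.* Consider a pair of an input $\sigma$ and a complete history in which the output is correct but some key on the true path is never loaded. Negate the shallowest such key. The history keeps its probability, and its output becomes wrong.

This map on pairs is injective, because the negated key is where the new true path leaves the path to the reported leaf. These pairs therefore have total probability at most $1/3$. So all $T$ keys of the true path are loaded with probability at least $2/3-1/3$, and the expected number of loaded path keys is at least $T/3$.

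On the other hand, each event is a nonconfident load of a path key with probability at most $1/(6C)$. The expected number of such loads is at most $T/6$. Subtracting proves the lemma. ∎

Fix such a run, and let $G$ be its set of confidently loaded path nodes.

**The Cost of One Time Scale.** Let $z$ divide $D$. Cut the fixed run into *epochs* of $D$ events, and cut each epoch into *intervals* of $z$ events. The last epoch and interval may be shorter. A read is a *$(z,D)$-transfer* if the value it reads was created in an earlier interval of the same epoch.

**Lemma 11.** *If $168\,C^2zq^{-z}\le D\le T$, the run has at least $T/12$ $(z,D)$-transfers.*

*Proof.* Consider an epoch that loads a node of $G$. Let $u$ be the deepest node of $G$ that it loads, and let $H$ be the history just before that load.

For each interval $I$ of the epoch, let $U_I$ be the set of nodes of $G\setminus\{u\}$ loaded in $I$. These sets are disjoint and consist of proper ancestors of $u$. Let $r_I$ be the number of values created in $I$ and read in later intervals of the epoch. Call $I$ *weak* if $r_I<|U_I|$.

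For a weak interval, apply Lemma 9 to $U_I$ and those $r_I$ values, obtaining a field $F$ and a vector $e_I$. Values created before $I$ do not involve the keys in $U_I$, so they lie in $F$. By induction on the events, so does every value read or created after $I$ in this epoch. Thus the only tests of $H$ that can be sensitive to $e_I$ are those inside $I$, and there are at most $z$ of them.

Let $A$ be the set of $\sigma$ whose true path contains $u$. It is defined by fixing the bits at the proper ancestors of $u$. The vectors $e_I$ are distinct and supported on those ancestors, so the sets $A\oplus e_I$ are pairwise disjoint. By (1), the uniformity of $\sigma$, and the confidence of the load of $u$,
$$\Pr[\sigma\in A\oplus e_I\mid H]\ \ge\ q^z\Pr[\sigma\in A\mid H]\ \ge\ \frac{q^z}{6C}.$$
This inequality concerns a fixed history and a fixed vector, so it does not matter that we chose $e_I$ by looking at the whole run. It follows that the epoch has at most $6Cq^{-z}$ weak intervals.

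Every other interval $I$ is the source of at least $r_I\ge|U_I|$ transfers. In each epoch, this count misses only $u$ and the nodes loaded in weak intervals, which number at most $1+6Czq^{-z}\le7Czq^{-z}$. There are at most $2CT/D$ epochs. The number of transfers is therefore at least
$$\frac T6-\frac{2CT}{D}\cdot7Czq^{-z}\ \ge\ \frac T{12}.\qquad∎$$

**Theorem 12.** *On the noisy real RAM with $+,-,\times,\div$ and fixed $p\in(0,1/2)$, every randomized algorithm that solves tree search with probability at least $2/3$ takes $\Omega(T\log^*T)$ steps in the worst case.*

*Proof.* Put $z_0=C$ and $z_{j+1}=z_j\lceil168\,C^2q^{-z_j}\rceil$. Let $J$ be the least index with $z_{J+1}>T$. By Lemma 11, the fixed run has at least $T/12$ $(z_j,z_{j+1})$-transfers for each $j<J$.

The partitions into blocks of lengths $z_0,z_1,\dots$ are nested, so each read is a transfer for at most one $j$. There are at most $2CT$ reads, and hence $J\le24C$.

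Since $C\le z_j$, we have $z_{j+1}\le2^{O(z_j)}$, and so $\log^*z_{j+1}\le\log^*z_j+O(1)$. Therefore
$$\log^*T\le\log^*z_{J+1}\le\log^*C+O(J+1)=O(C).\qquad∎$$

**The Cost of Narrow Tests.** The other term of the overhead follows by adapting the lower bound of [6] for the OR function.

**Theorem 13.** *Fix $p\in(0,1/2)$, and suppose that every tested value is computed from at most $k$ input numbers. Then deciding whether $n$ numbers are all positive, with error probability at most $1/n$, takes $\Omega(n(\log n)/k)$ tests in the worst case.*

*Proof.* See Appendix A. ∎

Without noise, both hard problems are solved by testing single input numbers. Taking $T=n$ in Theorem 12 and combining Theorems 8, 12, and 13 gives our conclusion.

**Corollary 14.** *Fix $p\in(0,1/2)$. For simulations of width at most $k$ and failure probability $1/n$ on the noisy real RAM, the optimal worst-case overhead over algorithms with $O(n)$ steps is $\Theta(\log^*n+(\log n)/k)$.*

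Theorem 13 also explains the span in Theorem 6. A value computed in $S$ parallel steps involves $2^{O(S)}$ inputs. So checking positivity with $O(n)$ work needs span $\Omega(\log\log n)$, although a noise-free CRCW PRAM does it in constant span.

## 7 Discussion

We have shown that, with exact arithmetic, tolerating noisy sign tests requires no knowledge of the problem being solved. Batched algorithms lose a constant factor, and fully adaptive algorithms lose a factor of $\Theta(\log^*n)$ in the worst case.

The instruction set matters. With exact square roots, claimed signs $s_i$ are all true exactly when $\sum_i(\sqrt{v_i^2}-s_iv_i)=0$ and $\prod_{s_i\ne0}v_i^2>0$. Two running values then certify any number of signs, so the proof of Theorem 12 does not extend to that machine. Our upper bounds, in turn, need the numbers behind the predicates. They do not apply when a primitive is a black box that returns only a bit.

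Two questions remain. First, Theorem 6 does not recover the $O(\log n)$ span that Goodrich and Sridhar [10] obtain for hulls. Which parallel algorithms admit span $O(S+\log n)$ with no loss in work? Second, can tests on $O(1)$ input points, allowed to be richer than the original predicates, simulate every predicate-based geometric algorithm in $O(t+n\log n)$ time?

## Appendix A: Deferred Proofs

**Proof of Lemma 3.** We find the zeros by a backtracking walk of the kind used in [5, 6]. Set $v_i=1$ for $i>m$. Maintain a stack of claims, "zero" or "nonzero", for a prefix $v_1,\dots,v_i$. Each entry stores the following two values for its prefix:
$$X=\sum_{j\text{ claimed zero}}v_j^2,\qquad Y=\prod_{j\text{ claimed nonzero}}v_j^2 .$$
For the empty stack, $X=0$ and $Y=1$. A push or pop takes $O(1)$ time. All the claims are true exactly when $X=0$ and $Y>0$.

In each iteration, test $X>0$ and $Y>0$. If the answers indicate a false claim, pop the stack, unless it is empty. Otherwise, test $v_{i+1}^2>0$ and push the resulting claim. With constant repetition, an iteration contains a wrong reading with probability at most $1/8$.

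Let $g$ be the length of the longest prefix of true claims, and let $\Phi=2g-i$. An iteration with no wrong reading raises $\Phi$ by one, and any iteration lowers it by at most one.

Run $M=32\lceil m+\lambda+1\rceil$ iterations. By Hoeffding's inequality, more than $M/4$ of them contain a wrong reading with probability at most $e^{-M/32}\le2^{-\lambda-1}$. Otherwise $g\ge\Phi\ge M/2\ge m$, so the first $m$ claims are true. Replace the zeros by 1 and apply Lemma 2 with parameter $\lambda+1$. ∎

**Proof of Lemma 4.** Without random bits, apply Lemma 3 and compare its result with the claims.

With random bits, let $s_i$ be the claimed sign of $v_i$. Put $u_i=s_iv_i$ if $s_i\ne0$, and $u_i=1$ otherwise. Using $O(\lambda)$ repetitions, check that $\sum_{s_i=0}v_i^2$ is not positive and that $\prod_iu_i$ is positive. Reject if either check fails.

If both conditions hold, then the zero claims are true and every $u_i$ is nonzero. It remains to decide whether every $u_i$ is positive. Compute the product encoding of the $u_i$. If all the claims are true, every output is positive. Otherwise more than a $\gamma$ fraction of the outputs are negative.

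Choose an output uniformly at random and read it with error at most $\gamma/4$. It is reported as nonpositive with probability at most $\gamma/4$ in the first case and at least $3\gamma/4$ in the second. Take $O(\lambda)$ independent samples, and reject if more than a $\gamma/2$ fraction are reported as nonpositive. By Hoeffding's inequality, suitable constants make the total error probability at most $2^{-\lambda}$. ∎

**Proof of Theorem 13.** Let $n\ge4$, and suppose that the algorithm makes at most $M$ tests. Run it on the input $(1,\dots,1)$. Some input number $x_i$ is involved in at most $kM/n$ tests in expectation.

By Markov's inequality, with probability at least $1-\frac14-\frac1n\ge\frac12$ the algorithm accepts and involves $x_i$ in at most $4kM/n$ tests. Changing $x_i$ to $-1$ multiplies the probability of each such history by at least $q^{4kM/n}$, and acceptance is now an error. Hence $\frac12q^{4kM/n}\le1/n$, which gives $M=\Omega(n(\log n)/k)$. ∎
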